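# When Finite Processing Energy Reaches the Shannon Limit: A Converse for Nondegenerate Source-Channel Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-neutral sensor pays for encoding as well as for transmission. For a few source-channel pairs, uncoded transmission attains the Shannon limit with almost no processing. This work asks whether any other pair can reach that limit with finite processing energy per sample. Energy is measured in bits times distance inside a deterministic encoder, while local computation and the receiver are free. We consider memoryless systems with finite source, reproduction and channel input alphabets. We assume a linear independence condition, and that the maximal-correlation functions distinguish the letters of either the source or the channel. These conditions hold, for instance, for finite real sources under squared error, with no more reproduction levels than source levels, over a Gaussian channel with any finite constellation. We show that either an uncoded scheme attains the Shannon limit exactly, or every encoder in dimension $\nu$ with energy $T$ per sample has excess distortion at least $\exp(-c(1+T)^\nu)$, at every block length. The main step involves no hardware model: under the same conditions, if no uncoded scheme is optimal, then every nearly optimal code has redundancy linear in its length. Finally, for a Gaussian source over a Gaussian channel, with free analog processing at each node, finite energy suffices if and only if the bandwidth ratio is one.

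## I. Introduction

A sensor that lives on harvested energy divides a fixed income between its radio and its encoder. Castiglione, Simeone, Erkip and Zemen [1] studied this division and compared digital compression, which costs energy, with analog transmission, which is taken to cost none. In their numerical results, analog transmission wins when there is one channel use per sample and loses when the bandwidths are sufficiently different.

This comparison depends on a postulated cost of compression. In the model used for it, a finite energy per sample buys the rate-distortion function exactly, so the Shannon limit is available at a finite price for every bandwidth ratio. Later work added storage and delay constraints, again with prescribed processing costs [2], [3]. In this paper we ask for which sources and channels such a finite price exists, when the sensor may use any joint source-channel encoder.

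The closest earlier work is that of Gastpar, Rimoldi and Vetterli [4]. They characterized the pairs for which a single-letter code is optimal. For equal alphabets and under invertibility conditions, they also showed that an exactly optimal block code exists only if an optimal single-letter code does. Finite block length bounds are given in [5] and, for the binary symmetric pair, in [6]. These results do not answer our question, since bounded energy per sample does not bound the block length or the range over which a sample affects the codeword.

Our energy measure is Grover's information friction [7]. The bounds of [7], [8] concern the reliable delivery of bits, and they diverge as the error probability vanishes. A lossy system need not deliver any bit reliably. Moreover, a converse for it must fail at exactly those pairs for which uncoded transmission is optimal.

The contributions are as follows. (*i*) For deterministic encoders and finite source, reproduction and input alphabets, under conditions (A1) and (A2) below, finite processing energy reaches the Shannon limit if and only if an uncoded scheme does. Otherwise we bound the excess distortion from below (Sec. III). (*ii*) Under the same conditions, and without any constraint on complexity, codes of vanishing redundancy can approach the limit only if an uncoded scheme attains it (Sec. IV). (*iii*) For the Gaussian source and channel, finite energy suffices only at bandwidth ratio one (Sec. V).

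Several ingredients have earlier sources. The local statistics of good codes were studied in [9], [10]. Marton [11] found rigidity for exact stationary isomorphisms of correlated sources; contribution (*ii*) is in that spirit, but tolerates any sublinear entropy defect. Our comparison of observations is an approximate form of the less-noisy order [12]. Conditioning on a weak Gaussian observation is borrowed from stochastic localization [13]. The auxiliary-noise argument of Sec. V is related to that of [14].

## II. System Model

The sensor observes $S=(S_1,\dots,S_k)$, i.i.d. with a positive law $P$ on a finite set $\mathcal S$. It transmits $X=f(S)\in\mathcal X^n$, where $\mathcal X$ is finite, $n\le bk$, and $b>0$ is the bandwidth ratio. The channel is memoryless, with output laws $W_x$ on a standard Borel space. The radio constraint is $\mathbb E\sum_j e(X_j)\le n\Gamma$, where $\Gamma>\min_x e(x)$.

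From the channel output $Y$, the receiver forms $U=g(Y)\in\mathcal U^k$, with $\mathcal U$ finite. The distortion is $k^{-1}\sum_i\mathbb E\,d(S_i,U_i)$, where $0\le d<\infty$. Logarithms are natural unless a base is shown.

The encoder consists of finitely many nodes at distinct points of $\mathbb Z^\nu$. Each node holds at most one sample and emits at most $\lceil b\rceil$ channel letters. Nodes exchange finitely many messages according to a fixed schedule. Each message is a nonempty binary string, whose length may depend on the data. Messages and emitted letters are arbitrary deterministic functions of what the node holds and has received. As in [7], the *processing energy* per sample is
$$T=\frac1k\,\mathbb E\sum_{\text{messages}}(\text{length})\times(\text{Euclidean distance travelled}).$$
Energy neutrality bounds $T$ by the mean harvest left after paying for the radio, divided by the cost of moving one bit over a unit distance.

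### A. The Shannon Limit

Let $C>0$ be the capacity at cost $\Gamma$, and let $R(\cdot)$ be the rate-distortion function. The Shannon limit $D$ solves $R(D)=bC$. We assume that $D$ is strictly larger than the minimum possible distortion.

Let $p$ be a capacity-achieving input law, $q$ its output law, and $r$ an optimal reproduction law at $D$. The standard optimality conditions [15] provide $\lambda'\ge0$, $\lambda>0$ and a positive function $w$ such that
$$\mathrm{KL}(W_x\|q)\le C+\lambda'(e(x)-\Gamma),\tag{1}$$
$$R(D)=\mathbb E\log w(S_1)-\lambda D,\qquad c_u:=\sum_sP(s)w(s)e^{-\lambda d(s,u)}\le1\tag{2}$$
for all $x$ and $u$. The laws $Q_u(s)=P(s)w(s)e^{-\lambda d(s,u)}/c_u$ satisfy $\sum_ur(u)Q_u=P$.

Let $K_s$ be the Markov kernel on $\mathcal S$ that draws a reproduction letter given the sample, and then a new sample given that letter, both under the joint law $r(u)Q_u(s)$. It is positive semidefinite on $L^2(P)$. Let $\rho_s>0$ be its largest eigenvalue on zero-mean functions, which is the squared maximal correlation. Let $a_s$ be its multiplicity, and let $\phi:\mathcal S\to\mathbb R^{a_s}$ list an orthonormal basis of the eigenspace.

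Define $K_c,\rho_c,a_c$ and $\psi$ in the same way from $p$ and $W$. For $x\notin\operatorname{supp}p$, set $K_c(x,\cdot)=p$ and $\psi(x)=0$. We make two assumptions.

- **(A1)** The laws $W_x$, $x\in\mathcal X$, are linearly independent, and so are the laws $Q_u$, $u\in\mathcal U$.
- **(A2)** Either $\phi$ is injective on $\mathcal S$, or $\psi$ is injective on $\operatorname{supp}p$.

**Example 1.** Let $\mathcal S,\mathcal U\subset\mathbb R$ with $|\mathcal U|\le|\mathcal S|$, let $d$ be squared error, and use any finite real or complex constellation in Gaussian noise. Condition (A1) holds because distinct Gaussian translates are linearly independent and the matrix $(e^{2\lambda su})$ has full column rank.

The test channel has strictly monotone likelihood ratios. Hence $K_s$ maps nonconstant nondecreasing functions to strictly increasing ones, that is, it acts on increments as a positive matrix. By the Perron–Frobenius theorem, $a_s=1$ and $\phi$ is strictly monotone, so (A2) holds. For a real constellation, the same argument gives $a_c=1$.

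**Example 2.** Hamming distortion with $\mathcal U=\mathcal S$ satisfies the source part of (A1). Every binary-input channel with $C>0$ satisfies the channel part of (A1), as well as (A2). Condition (A2) also holds for every binary source, and for every equiprobable source under Hamming distortion.

### B. Problem Definition

Let $D(T)$ be the infimum of the distortion over all block lengths, all encoders with processing energy at most $T$, and all receivers. Every block code can be laid out with finite energy, so Shannon's theorem gives $D(T)\downarrow D$. The question is whether $D(T)=D$ for some finite $T$.

Call a code *uncoded* if $\operatorname{supp}p$ can be identified with a product of $m\ge1$ *digit* alphabets, each of size at least two, so that:

- every digit of every channel letter is a function of a single sample;
- the $mn$ digits are independent, and every letter has law $p$.

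Such an encoder only splits samples into independent digits and packs them into channel letters. For a binary-input channel $m=1$, so each sample is mapped to its own channel letters. The system is *matched* if some uncoded code with $n=bk$ has distortion exactly $D$.

## III. Optimality Under a Processing Energy Constraint

The main result is the following.

**Proposition 3.** *Assume (A1) and (A2). If the system is matched, then $D(T)=D$ for some finite $T$. Otherwise there is a constant $c$, depending only on the system and on $\nu$, such that*
$$D(T)\ge D+\exp\!\big(-c(1+T)^\nu\big)\qquad\text{for all }T\ge0 .$$

**Remark 4.** Matching requires $\rho_s=\rho_c$ and $b=a_s/a_c$. Indeed, by (3) below and (A1), an exactly optimal code has i.i.d. $X$ and $U$, so Proposition 7 applies to its repetitions. In Example 1 with a real constellation, every $b\ne1$ therefore needs unbounded energy.

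A noiseless binary channel is never matched. A digit seen without noise excludes some source letters, whereas (3) forces the positive posteriors $Q_u$. Thus a source encoder with finite energy, followed by an ideal bit pipe of rate $bC$, stays above $D$ even when uncoded transmission over the actual channel attains it.

The proof rests on a statement that does not mention energy. Define the *redundancy* of a code as
$$\Delta=nH(p)-H(X)+kH(r)-H(U).$$

**Proposition 5.** *Assume (A1) and (A2). If the system is not matched, there is $\eta>0$ such that every code with distortion at most $D+\eta$ has $\Delta\ge\eta k$.*

**Remark 6.** Separate coding confines $X$ and $U$ to codebooks. Proposition 5 says that, outside the matched case, an entropy deficit of this kind is unavoidable. Near the limit, the deficit cannot show up within typical small groups of symbols. It must come from dependence between groups, and creating that dependence costs energy.

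Proposition 5 is proved in Sec. IV. We first record a basic inequality. Consider a code with distortion $D+\varepsilon$, and write $Q_U=\prod_iQ_{U_i}$. Conditional divergences are averaged over the conditioning. By (1) and (2),
$$I(S;Y)\le nC-\mathrm{KL}(P_Y\|q^n),\qquad I(S;Y)\ge \mathrm{KL}(P_{S|Y}\|Q_U)+k(R(D)-\lambda\varepsilon).$$
Therefore
$$(bk-n)C+\mathrm{KL}(P_Y\|q^n)+\mathrm{KL}(P_{S|Y}\|Q_U)\le\lambda\varepsilon k.\tag{3}$$

We write $\omega$ for a nondecreasing function with $\omega(0+)=0$, which depends only on the system and may change between uses. By Fano's inequality, two strings of length $O(k)$ over a fixed finite alphabet that differ in at most $tk$ positions on average have conditional entropies at most $k\omega(t)$, each given the other.

*Proof of Proposition 3.* In the matched case, lay out the optimal uncoded code. Otherwise, take a code with energy at most $T$ and distortion $D+\varepsilon$. We may assume $\varepsilon\le\min(\eta,1)$.

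*Cutting the encoder.* Partition $\mathbb Z^\nu$ into cubes $\Lambda$ of side $\ell$, with a uniformly random shift. Let $\tau_\Lambda$ list the messages that enter or leave $\Lambda$, and let $\tau=(\tau_\Lambda)_\Lambda$. A message that travels a distance $t$ is cut with probability at most $\sqrt\nu\,t/\ell$. Its entropy is at most $\log4$ times its mean length, because $4^{-\text{length}}$ sums to one over nonempty strings. Hence some shift gives
$$\sum_\Lambda H(\tau_\Lambda)\le\kappa k,\qquad\kappa=3\sqrt\nu\,T/\ell.\tag{4}$$

A value of $\tau$ occurs exactly when each cube, given its incoming messages, produces its outgoing ones. Therefore, given $\tau$, the triples $(S_\Lambda,X_\Lambda,Y_\Lambda)$ are independent, and the law of each depends only on $\tau_\Lambda$.

*Local laws.* A cube holds at most $M=\lceil b\rceil\ell^\nu$ samples and at most $M$ letters. By (A1), there are bounded functions $h_x$ with $\int h_x\,dW_{x'}=\mathbf 1\{x=x'\}$. Taking products of these functions gives
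$$\|P_{X_\Lambda}-p^{\otimes}\|_1\le c_1^M\,\|P_{Y_\Lambda}-q^{\otimes}\|_1$$
for a constant $c_1$, where $\otimes$ denotes the product of the appropriate length. In the same way,
$$\|P_{U_\Lambda}-r^{\otimes}\|_1\le c_1^M\,\|\mathbb E\,Q_{U_\Lambda}-P^{\otimes}\|_1 .$$

Divergence from a product law is superadditive. By (3) and convexity, both $\sum_\Lambda\mathrm{KL}(P_{Y_\Lambda}\|q^\otimes)$ and $\sum_\Lambda\mathrm{KL}(P^\otimes\|\mathbb E\,Q_{U_\Lambda})$ are at most $\lambda\varepsilon k$. Apply Pinsker's inequality and Cauchy–Schwarz. The $X_\Lambda$ and $U_\Lambda$ can then be coupled to i.i.d. strings with at most $\theta k$ expected mismatches in total, where $\theta=c_2^M\sqrt\varepsilon$ for a constant $c_2\ge1$. Consequently,
$$\sum_\Lambda H(X_\Lambda)\ge nH(p)-k\omega(\theta),\qquad\sum_\Lambda H(U_\Lambda)\ge kH(r)-k\omega(\theta).$$

*Global entropies.* By conditional independence and (4),
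$$H(X)\ge H(X|\tau)=\sum_\Lambda H(X_\Lambda|\tau_\Lambda)\ge\sum_\Lambda H(X_\Lambda)-\kappa k .$$

The receiver is not local, so $U$ needs one more step. Let $U_i'$ be a letter $u$ for which $Q_u$ is nearest in total variation to $P_{S_i|Y,\tau}$. Then $U'_\Lambda$ is a function of $(Y_\Lambda,\tau_\Lambda)$. Moreover,
$$\sum_i\mathrm{KL}(P_{S_i|Y,\tau}\|Q_{U_i})\le\mathrm{KL}(P_{S|Y}\|Q_U)+H(\tau)\le(\lambda\varepsilon+\kappa)k .$$
The $Q_u$ are distinct, so $U'$ and $U$ differ in $O((\varepsilon+\kappa)k)$ positions on average. Apply the argument used for $X$ to $U'$, and use Fano's inequality twice. This gives
$$H(U)\ge\sum_\Lambda H(U_\Lambda)-k\omega(\varepsilon+\kappa).$$

Altogether, $\Delta\le k\omega(\kappa+\theta)$. Choose $t_0>0$ with $\omega(2t_0)<\eta$, and take $\ell=\lceil3\sqrt\nu(1+T)/t_0\rceil$. Then $\kappa\le t_0$, and Proposition 5 forces $\theta>t_0$. Thus $\varepsilon>t_0^2c_2^{-2M}$, with $M=O((1+T)^\nu)$. ∎

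## IV. Codes Without Redundancy

Throughout this section, assume (A1) and (A2), and fix a sequence of codes with $\varepsilon\to0$ and $\Delta\le o(k)$. By repeating each code, we may assume $k\to\infty$. To prove Proposition 5, we must show that the system is matched.

Let $\bar p$ and $\bar r$ be the averages of the one-letter marginals of $X$ and $U$. By (3), convexity and (A1), we have $n/k\to b$, $\bar p\to p$ and $\bar r\to r$. The two divergences below are nonnegative and sum to $\Delta+o(k)$, so
$$\mathrm{KL}(P_X\|\bar p^{\,n})=o(k),\qquad\mathrm{KL}(P_U\|\bar r^{\,k})=o(k).\tag{5}$$

We use Marton's inequality [16]: a law at divergence $\delta$ from a product law on $N$ coordinates can be coupled to it with at most $\sqrt{N\delta/2}$ expected mismatches. Two strings are called *close* if they differ in $o(k)$ positions on average.

### A. Interchangeable Observations

Let $\alpha$ be a channel on $\mathcal S$ and $\beta$ a channel on $\mathcal X$. Let $A$ and $B$ be the results of applying them letter by letter to $S$ and $X$. Write $\alpha\approx\beta$ if
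$$\sup_Z\,\big|I(S;A|Z)-I(S;B|Z)\big|=o(k).$$
Here $Z$ ranges over all random variables jointly distributed with $S$, and the noises of $\alpha$ and $\beta$ are independent of $(S,Z)$. Since $I(S;A|Z)=I(S;A)-I(Z;A)$, an equivalent condition is $\sup_Z|I(Z;A)-I(Z;B)|=o(k)$.

Let $I(\pi,\alpha)$ denote the one-letter mutual information for an input law $\pi$. The relation has three properties.

(a) *If $\alpha\approx\beta$, then $I(P,\alpha)=b\,I(p,\beta)$.* Take $Z$ constant. We have $I(S;B)=nI(\bar p,\beta)-\mathrm{KL}(P_B\|(\bar p\beta)^n)$, and the last term is $o(k)$ by (5).

(b) *The relation is preserved when each channel is replaced by $t$ independent uses on the same input.* Exchange the uses one at a time, and include the others in $Z$.

(c) *If $\alpha_j\approx\beta_j$ for all $j$, and $I(\cdot,\alpha_j)\to I(\cdot,\alpha)$ and $I(\cdot,\beta_j)\to I(\cdot,\beta)$ pointwise, then $\alpha\approx\beta$.* On a finite input alphabet these functions are equicontinuous, so the convergence is uniform. By the chain rule, replacing $\alpha_j$ by $\alpha$ at one coordinate changes $I(S;A|Z)$ by at most $\sup_\pi|I(\pi,\alpha_j)-I(\pi,\alpha)|$. The same holds for $\beta$.

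Let $\alpha^\gamma$ and $\beta^\gamma$ be the channels that add standard Gaussian noise to $\sqrt\gamma\,\phi(s)$ and $\sqrt\gamma\,\psi(x)$.

**Proposition 7.** *We have $\rho_s=\rho_c$, $a_s=ba_c$, and $\alpha^\gamma\approx\beta^\gamma$ for every $\gamma>0$. Moreover, $\psi$ is injective on $\operatorname{supp}p$.*

*Proof.* Draw $S'$ from $P_{S|Y}$, independently of $S$ given $Y$, and put $X'=f(S')$. We first show that this resampling acts like $K_c$ on $X$ and like $K_s$ on $S$.

By (5) and the chain rule, $P_{X|Y}$ is at divergence $o(k)$ from the memoryless backward channel defined by $\bar p$ and $W$. The channel $W$ followed by this backward channel converges to $K_c$ on $\operatorname{supp}p$, and other letters have vanishing frequency. Thus, given $S$, the string $X'$ can be coupled to be close to the output of $K_c$ applied letter by letter to $X$.

By (3), $S'$ can be coupled to be close to a draw from $Q_U$. By (3), convexity and (5), the law of $(S,U)$ is at divergence $o(k)$ from the $k$-fold product of $\bar r(u)Q_u(s)$. So, given $S$, the string $U$ can be coupled to be close to the output of the memoryless optimal test channel. Combining the couplings, $S'$ is close to the output of $K_s$ applied letter by letter to $S$.

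Now take any $Z$ and form the Markov chain $Z-S-Y-S'$. Since $(S',Y)$ has the law of $(S,Y)$, the chain $Z-X'-S'$ is also Markov. Hence $I(Z;S')=I(Z;X')$. The couplings do not depend on $Z$, so Fano's inequality gives $K_s\approx K_c$.

Suppose that $K_s^j\approx K_c^j$. Apply this relation to the pair $(S',Z)$, and pass the same couplings through $K_s^j$ and $K_c^j$. This gives $K_s^{j+1}\approx K_c^{j+1}$. Therefore $K_s^j\approx K_c^j$ for all $j\ge1$.

The entries of $K_s$ are positive, so $\rho_s<1$ and $I(P,K_s^j)\to0$. By (a), $I(p,K_c^j)\to0$, and thus $\rho_c<1$. Put $\rho=\max(\rho_s,\rho_c)$. For the moment, replace $\phi$ or $\psi$ by zero if its eigenvalue is less than $\rho$. Then
$$\frac{K_s^j(s,s')}{P(s')}-1=\rho^j\langle\phi(s),\phi(s')\rangle+o(\rho^j),$$
and the left side has mean zero for $s'\sim P$.

Take $\lfloor\gamma\rho^{-2j}\rfloor$ independent uses of $K_s^j$ with input $s_0$. Expand the logarithm to second order and apply the central limit theorem. As $j\to\infty$, the log-likelihoods relative to $P$ converge jointly in law to
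$$\Big(\sqrt\gamma\,\langle\phi(s),G\rangle-\tfrac\gamma2\|\phi(s)\|^2\Big)_{s\in\mathcal S},\qquad G\sim\mathcal N(\sqrt\gamma\,\phi(s_0),I).$$
These are the log-likelihoods of $\alpha^\gamma$. The posteriors therefore converge in law, and the mutual informations converge. The same holds on the channel side, so (b) and (c) give $\alpha^\gamma\approx\beta^\gamma$.

Divide the identity in (a) by $\gamma$ and let $\gamma\to0$. This gives $\mathbb E_P\|\phi\|^2=b\,\mathbb E_p\|\psi\|^2$. Hence neither function was replaced by zero, and $a_s=ba_c$.

Letting $\gamma\to\infty$ gives $H_P(\phi)=bH_p(\psi)$, where these are the entropies of the values of $\phi$ and $\psi$. Also, (5) and $H(X)\le H(S)$ give $bH(p)\le H(P)$. If $\phi$ is injective, it follows that $H_p(\psi)=H(p)$. So $\psi$ is injective on $\operatorname{supp}p$ under either alternative of (A2). ∎

### B. A Linear Relation

We extend $\phi$ and $\psi$ to strings by concatenation.

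**Proposition 8.** *There are jointly distributed strings $\tilde S$, $S^\circ\sim P^k$ and $X^\circ\sim p^n$, and a fixed matrix $O$ of operator norm at most one, such that:*

1. *$\tilde S$ is close to $S^\circ$, and $f(\tilde S)$ is close to $X^\circ$;*
2. *the code, run on $\tilde S$, has distortion at most $D+o(1)$;*
3. $\mathbb E\|\psi(X^\circ)-O\phi(S^\circ)\|^2=o(k)$.

*Proof.* Put $\xi=\phi(S)$ and $\zeta=\psi(X)$. For $0\le t\le\gamma$, let
$$Z_t=\big(\sqrt t\,\xi+N,\ \sqrt{\gamma-t}\,\zeta+N'\big),\qquad F(t)=I(S;Z_t),$$
where $N,N'$ are fresh standard Gaussian vectors. Two observations at signal-to-noise ratio $\gamma/2$ are equivalent to one at $\gamma$. By Proposition 7, the values $F(0)$, $F(\gamma/2)$ and $F(\gamma)$ therefore agree up to $o(k)$. Hence $F''(t)=o(k)$ at some $t\in(0,\gamma)$. Write $Z=Z_t$.

We use the following formula [17]. If bounded variables $V_i$ are observed in independent Gaussian noises at ratios $t_i$, the mutual information has second derivatives
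$$\frac{\partial^2I}{\partial t_i\,\partial t_j}=-\tfrac12\,\mathbb E\big[\operatorname{Cov}(V_i,V_j\mid\text{observations})^2\big].$$
Writing $\Sigma$ for covariances given $Z$, we obtain
$$\mathbb E\big[\|\Sigma_{\xi\xi}\|_F^2+\|\Sigma_{\zeta\zeta}\|_F^2-2\|\Sigma_{\xi\zeta}\|_F^2\big]=-2F''(t)=o(k).\tag{6}$$
This holds for each fixed $\gamma$, so it still holds when $\gamma\to0$ slowly enough. With that choice, $I(S;Z)=O(\gamma k)=o(k)$.

Fix $Z=z$, and let $\tilde\xi,\tilde\zeta$ be the conditionally centered vectors. Define operators into $L^2(P_{S|z})$ by $\mathsf Av=\langle v,\tilde\xi\rangle$ and $\mathsf Bv=\langle v,\tilde\zeta\rangle$. The bracket in (6) equals $\|\mathsf{AA}^*-\mathsf{BB}^*\|_F^2$.

Take polar decompositions $\mathsf A=(\mathsf{AA}^*)^{1/2}V_A$ and $\mathsf B=(\mathsf{BB}^*)^{1/2}V_B$, and put $O=V_B^*V_A$. The Powers–Størmer inequality [18] states that $\|E^{1/2}-E'^{1/2}\|_F^2\le\|E-E'\|_1$ for positive semidefinite $E,E'$, where $\|\cdot\|_1$ is the trace norm. Since $\mathsf{AA}^*-\mathsf{BB}^*$ has rank at most $a_sk+a_cn$,
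$$\mathbb E\big[\|\tilde\zeta-O\tilde\xi\|^2\mid z\big]\le\big\|(\mathsf{BB}^*)^{1/2}-(\mathsf{AA}^*)^{1/2}\big\|_F^2\le\sqrt{a_sk+a_cn}\;\|\mathsf{AA}^*-\mathsf{BB}^*\|_F .$$

By (6), this error has mean $o(k)$ over $z$. So do $\mathrm{KL}(P_{S|z}\|P^k)$ and, by (5), $\mathrm{KL}(P_{X|z}\|\bar p^{\,n})$. All three are thus $o(k)$ on a set of probability $1-o(1)$. Choose $z$ in that set with conditional distortion at most $D+o(1)$, and let $\tilde S\sim P_{S|z}$.

Marton's inequality and $\bar p\to p$ supply $S^\circ$ and $X^\circ$. The functions $\phi$ and $\psi$ are bounded, and they have mean zero under $P$ and $p$. Hence the conditional means of $\xi$ and $\zeta$ have squared norm $o(k)$, and item 3 follows. ∎

### C. From a Linear Relation to Digits

A Gaussian vector can be rotated without changing its law. We now show that finite alphabets leave no such freedom. The idea is related to the Darmois–Skitovich theorem, but the proof is direct.

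Let $V=\psi(X_1^\circ)$, which has finite support and identity covariance. Call an orthogonal projection $M$ on $\mathbb R^{a_c}$ a *splitting* if $MV$ and $(I-M)V$ are independent.

For a splitting $M$, the convex hull of the support of $V$ is a product polytope. Each of its edges is parallel to the range or to the kernel of $M$. The edge directions span $\mathbb R^{a_c}$, so the splittings commute and are finite in number. Factoring the characteristic function of $V$ twice shows that a product of splittings is a splitting.

It follows that the minimal nonzero splittings $E_1,\dots,E_m$ are orthogonal and sum to $I$, and that every splitting is a sum of some of them. The variables $E_lV$ are independent and nonconstant. They determine the channel letter, because $\psi$ is injective. We take them as the digits.

**Proposition 9.** *There are uncoded codes with these digits, having $k+o(k)$ samples and $n+o(k)$ letters, whose distortion is at most $D+o(1)$.*

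*Proof.* Append $o(k)$ independent symbols to $S^\circ$ and $X^\circ$, and zeros to $O$, so that $a_sk=a_cn$ exactly. Item 3 of Proposition 8 gives $\operatorname{tr}(I-OO^{\mathsf T})=o(k)$. We may therefore replace $O$ by an orthogonal polar factor without affecting item 3.

*Step 1: a stability property.* Let $V'$ be an independent copy of $V$, let $0\preceq M\preceq I$, and let $N$ be independent of $(V,V')$. Suppose that
$$MV+(I-M)V'+N\ \text{ has the law of }V.\tag{7}$$
For every support point $v$, the event $V=V'=v$ has positive probability. So translation by $N$ almost surely maps the finite support into itself, which forces $N=0$. Comparing covariances gives $M^2=M$, and then (7) says that $M$ is a splitting.

By compactness, this conclusion is stable. If $\mathbb E\|N\|^2$ stays bounded and the two laws in (7) approach each other in the Wasserstein distance $W_2$, then $M$ approaches the set of splittings.

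*Step 2: each digit has one owner.* For a set $J$ of samples, let $P_J$ project onto their coordinates. Put $\Pi=OP_JO^{\mathsf T}$, and let $M_j(J)$ be the diagonal block of $\Pi$ for letter $j$.

Write $\xi=\phi(S^\circ)$ and $\zeta=\psi(X^\circ)$, and take an independent copy $(\xi',\zeta')$. The vector $\Pi\zeta+(I-\Pi)\zeta'$ is within mean square $o(k)$ of
$$O\big(P_J\xi+(I-P_J)\xi'\big).$$
The samples are independent, so this last vector has the law of $O\xi$. Hence the laws of $\Pi\zeta+(I-\Pi)\zeta'$ and $\zeta$ satisfy $W_2^2=o(k)$, uniformly in $J$.

Block $j$ of $\Pi\zeta+(I-\Pi)\zeta'$ has the form in (7), with $M=M_j(J)$ and centered noise of covariance $2(M-M^2)$. By Step 1, the average over $j$ of the distance from $M_j(J)$ to the splittings tends to zero, uniformly in $J$.

For digit $(j,l)$, define
$$\mu_i=\frac{\operatorname{tr}\big(E_lM_j(\{i\})\big)}{\operatorname{tr}E_l},\qquad\mu(J)=\sum_{i\in J}\mu_i .$$
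The weights $\mu_i$ are nonnegative and sum to one. If $M_j(J)$ is a splitting, then $\mu(J)\in\{0,1\}$. For a uniformly random set $J$,
$$\mathbb E\big[\mu(J)(1-\mu(J))\big]=\tfrac14\Big(1-\sum_i\mu_i^2\Big)\ge\tfrac14\big(1-\max_i\mu_i\big).$$
Thus $\max_i\mu_i\to1$ on average over the digits. Call a maximizing sample the *owner* of the digit.

Sample $i$ contributes a fraction $\mu_i$ of the variance of $E_l(O\xi)_j$. So, on average, the digit $E_l\zeta_j$ is within mean square $o(1)$ of a function of its owner. Round that function to the nearest digit value. For some $\delta_k\to0$, all but $o(k)$ digits then equal a function of their owner with probability at least $1-\delta_k$. Call these digits *good*.

*Step 3: exact independence.* Put $L=\lfloor\log_2|\mathcal S|\rfloor+1$. Consider at most $L$ good digits with the same owner. The joint law of their functions is within $L\delta_k$, in total variation, of the required product law. Only finitely many such joint laws are possible, so for large $k$ it equals that product law.

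There cannot be $L$ independent nonconstant functions on $\mathcal S$. Hence each sample owns fewer than $L$ good digits, and their functions are exactly independent with the correct laws.

For each remaining digit $(j,l)$, append a new sample and apply to it a function used by some good digit with index $l$. We obtain an uncoded encoder whose output $X^*\sim p^n$ is close to $X^\circ$. On the original positions, $X^*$ is therefore close to $f(\tilde S)$.

*Step 4: distortion.* Let $Y^*$ be the channel output for $X^*$. Let $G$ list the positions where $X^*$ and $f(\tilde S)$ differ, together with the letters of $f(\tilde S)$ there. Then $H(G)=o(k)$.

A receiver that knows $(Y^*,G)$ can simulate the channel afresh at those positions and apply $g$. By Proposition 8, it estimates $S^\circ$ with distortion at most $D+o(1)$. It remains to remove $G$.

Given $Y^*$, the letters of $X^*$ are independent. Given $X^*$, the samples are independent, and the law of each depends only on its own digits. Color the samples with at most $Lm$ colors so that samples sharing a letter have different colors. Samples of one color are then independent given $Y^*$, and so
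$$\sum_iI(S_i^\circ;G\mid Y^*)\le Lm\,H(G)=o(k).$$
By Pinsker's inequality, withholding $G$ increases the average Bayes risk by $o(1)$. ∎

### D. An Exactly Optimal Code

*Proof of Proposition 5.* If no $\eta$ works, a sequence of codes as above exists. Consider the uncoded codes of Proposition 9.

The digits that one sample supplies to one letter form a *group*. Its *shape* is the corresponding subset $\sigma\subseteq\{1,\dots,m\}$. The *type* of a sample is the list of its group shapes and digit functions. There are finitely many types.

A sample is seen only through the letters containing its groups. The other digits of those letters are independent of the sample, of each other, and of all other letters. Hence its Bayes risk $D_t$ depends only on its type $t$.

The groups in each letter form a partition $\pi$ of $\{1,\dots,m\}$. Let $x_t$ be the fraction of samples of type $t$, and let $y_\pi$ be the number of letters with partition $\pi$, per sample. Let $N_{t\sigma}$ count the groups of shape $\sigma$ in type $t$. Any limit point of these frequencies satisfies
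$$x,y\ge0,\qquad\sum_tx_t=1,\qquad\sum_\pi y_\pi=b,\qquad\sum_tN_{t\sigma}x_t=\sum_{\pi\ni\sigma}y_\pi\ \text{ for all }\sigma,\tag{8}$$
and $\sum_tx_tD_t\le D$. Since $b=a_s/a_c$ is rational, (8) defines a rational polytope. Some rational vertex therefore satisfies $\sum_tx_tD_t\le D$.

Clear denominators to obtain finitely many samples and letters. By (8), the groups can be matched to letter slots of the same shape. Take $L$ copies of this arrangement, and send the $h$-th group of a sample in copy $i$ to its slot in copy $i+h\pmod L$. Distinct groups of a sample now lie in distinct letters, so its risk is $D_t$.

The result is an uncoded code with $n=bk$ and distortion at most $D$, hence exactly $D$ by (3). It meets the radio constraint because its letters have law $p$. The system is matched, which is a contradiction. ∎

## V. Analog Transmission

We now turn to continuous alphabets. Let $S_i\sim\mathcal N(0,1)$, let $d$ be squared error, and let the channel add unit Gaussian noise to real inputs of mean power at most $\Gamma>0$. Then $D=(1+\Gamma)^{-b}$. Messages between nodes remain binary, but each node may process its real sample arbitrarily at no cost.

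**Proposition 10.** *For this system, $D(T)=D$ for some finite $T$ if and only if $b=1$.*

*Proof.* For $b=1$, each node scales its own sample and no message is sent.

Conversely, take codes with bounded $T$ and $\varepsilon\to0$, and let $U=\mathbb E[S|Y]$. Inequality (3) holds with $q=\mathcal N(0,1+\Gamma)$, $Q_u=\mathcal N(u,D)$ and $\lambda=1/(2D)$. In particular, $n/k\to b$. Below, $N$ and $N'$ are fresh standard Gaussian vectors.

By [19], the density $p_\delta$ of $V+\sqrt\delta N$ satisfies
$$\|\nabla\log p_\delta(x)\|\le\big(3\|x\|+4\,\mathbb E\|V\|\big)/\delta .\tag{9}$$
As shown there, it follows that $h(V+\sqrt\delta N)$ is $O_\delta(\sqrt k)$-Lipschitz in $W_2$ among vectors with second moment $O(k)$.

Fix $\ell$ and cut the encoder as in (4). By (3) and division of characteristic functions, $X_\Lambda$ and $U_\Lambda$ converge weakly, uniformly over all but $o(k)$ cubes, to i.i.d. Gaussians of variances $\Gamma$ and $1-D$. We also have $\mathbb E\|X\|^2\le n\Gamma$ and $\mathbb E\|U\|^2\le k(1-D)$. Convergence in probability without excess second moment implies convergence in mean square. Applying this at a uniformly random coordinate shows that the squared $W_2$ distances sum to $o(k)$ over the cubes.

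The estimate $U'=\mathbb E[S|Y,\tau]$ has $U'_\Lambda$ a function of $(Y_\Lambda,\tau_\Lambda)$. Since $I(S;Y,\tau)\le k(R(D)+\kappa)$, the rate-distortion bound gives
$$\mathbb E\|U-U'\|^2\le k\big(D+\varepsilon-De^{-2\kappa}\big).$$

For $V=X$ and $V=U'$, conditioning on $\tau$ gives
$$h(V+\sqrt\delta N)\ge\sum_\Lambda h(V_\Lambda+\sqrt\delta N_\Lambda)-\kappa k .$$
Use $W_2$-continuity and then let $\ell\to\infty$. For every $\delta>0$, we obtain
$$h(X+\sqrt\delta N)\ge\tfrac n2\log(2\pi e\Gamma)-o(k),\qquad h(U+\sqrt\delta N)\ge\tfrac k2\log\big(2\pi e(1-D)\big)-o(k).$$

Let $Z$ be independent of $N$. Conditioning on $Z$ lowers these entropies by at most $I(X;Z)$ and $I(U;Z)$. The conditional entropy power inequality, followed by $\delta\to0$, gives
$$h(X+N\mid Z)\ge\tfrac n2\log\!\big(2\pi e\,[\Gamma e^{-2I(X;Z)/n}+1]\big)-o(k),\tag{10}$$
$$h(U+\sqrt DN\mid Z)\ge\tfrac k2\log\!\big(2\pi e\,[(1-D)e^{-2I(U;Z)/k}+D]\big)-o(k).\tag{11}$$

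First take $Z=\sqrt\gamma S+N'$, so that $I(X;Z)\le\frac k2\log(1+\gamma)$. Bound $I(Z;Y)$ from below using the distortion, and from above using (10). In the limit,
$$\log\frac{1+\gamma}{1+\gamma D}\le b\log\frac{1+\Gamma}{1+\Gamma(1+\gamma)^{-1/b}} .$$
Comparing slopes at $\gamma=0$ gives $1-D\le\Gamma/(1+\Gamma)$, that is, $b\le1$.

Next take $Z=\sqrt\gamma Y+N'$, and put $\hat S=U+\sqrt DN$. By (3) and Talagrand's inequality $W_2^2(\mu,\mathcal N(u,DI))\le2D\,\mathrm{KL}(\mu\|\mathcal N(u,DI))$, we can couple $S$ and $\hat S$ given $Y$ with mean square distance $o(k)$. Also, $\mathrm{KL}(P_{S|Z}\|P_{\hat S|Z})=o(k)$ by (3) and convexity. Applying (9) to the density of $\hat S$ given $Z$ yields
$$h(S|Z)\ge h(\hat S|Z)-o(k).$$
Thus (11), with $I(U;Z)\le\frac n2\log(1+\gamma(1+\Gamma))$, bounds $I(S;Z)$ from above.

For a lower bound, note that $I(S;Y)=nC-o(k)$, so $h(Y)\ge\frac n2\log(2\pi e(1+\Gamma))-o(k)$. Apply the entropy power inequality to $Z$, and use $h(Z|S)=\frac n2\log(2\pi e(1+\gamma))$. In the limit,
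$$b\log\frac{1+\gamma(1+\Gamma)}{1+\gamma}\le-\log\Big[D+(1-D)\big(1+\gamma(1+\Gamma)\big)^{-b}\Big].$$
Comparing slopes at $\gamma=0$ gives $\Gamma\le(1-D)(1+\Gamma)$, that is, $b\ge1$. ∎

## VI. Conclusions

We asked when a sensor with a deterministic encoder can reach the Shannon limit on a finite processing budget, with energy charged for moving bits. For finite source, reproduction and input alphabets satisfying (A1) and (A2), this is possible exactly when an uncoded scheme is optimal. Bounded energy forces nearly optimal codes to have vanishing redundancy, and such codes yield an exactly optimal uncoded scheme. For the Gaussian pair, the limit can be reached only at bandwidth ratio one.

The constant in Proposition 3 comes from a compactness argument and is not explicit. We have not shown that its dependence on $T$ is tight, and Proposition 10 gives no rate. Whether (A2) can be removed also remains open.

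## References

[1] P. Castiglione, O. Simeone, E. Erkip, and T. Zemen, "Energy management policies for energy-neutral source-channel coding," arXiv:1103.4787, 2011.

[2] P. Castiglione and G. Matz, "Energy-neutral source-channel coding with battery and memory size constraints," arXiv:1309.0239, 2013.

[3] O. Orhan, D. Gündüz, and E. Erkip, "Source-channel coding under energy, delay and buffer constraints," arXiv:1408.2302, 2014.

[4] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," arXiv:1209.1317, 2012.

[6] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979, 2019.

[7] P. Grover, "'Information-friction' and its implications on minimum energy required for communication," arXiv:1401.1059, 2014.

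[8] C. G. Blake and F. R. Kschischang, "Energy, latency, and reliability tradeoffs in coding circuits," arXiv:1602.04026, 2016.

[9] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[10] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] K. Marton, "The structure of isomorphisms of discrete memoryless correlated sources," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[12] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[13] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[14] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

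[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[17] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

[19] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
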